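# LIPSCHITZ STABILITY OF THE ERM FORMULATION OF STOCHASTIC LINEAR VARIATIONAL INEQUALITIES FOR ALMOST EVERY MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study expected residual minimization (ERM) with the regularized gap function for stochastic linear variational inequalities. The closed convex feasible set and the regularization parameter are arbitrary, so the problem may be nonconvex. The coefficients are Lipschitz functions of a random vector with finite second moment. If the mean matrix is positive definite, we prove that for almost every shift of the mean vector the solution is unique, has global quadratic growth, and is Lipschitz stable in the Fortet–Mourier metric. Under a Gaussian shift, the growth constant has an explicit lower bound of optimal order in the dimension, the size of the shift and the failure probability. For every mean matrix that is not positive definite, we construct a problem that is unstable on an open set of shifts. If the mean matrix is shifted too, Lipschitz stability holds almost everywhere without any monotonicity. For the same shifts, sample average approximation converges at the rate $N^{-1/2}$ when fourth moments are finite.

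*2020 Mathematics Subject Classification.* 90C15, 90C31, 90C33.

*Key words and phrases.* Stochastic variational inequality, ERM formulation, quantitative stability, generic quadratic growth, sample average approximation.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\xi$ be a random vector with distribution $P$ on a closed set $\Xi\subseteq\mathbb R^l$. The stochastic linear variational inequality asks for $x^*\in S$ with

$$\langle M(\xi)x^*+q(\xi),\,x-x^*\rangle\ge0\quad\text{for all }x\in S,\text{ almost surely.}\tag{1}$$

Since one vector can rarely serve every realization, Chen and Fukushima [4] proposed minimizing an expected residual. With the regularized gap function [12] and a parameter $\alpha>0$, this gives the ERM formulation of Luo and Lin [15]:

$$\min_{x\in S}\ \mathbb E_P\Big[\max_{y\in S}\Big\{\langle M(\xi)x+q(\xi),x-y\rangle-\frac\alpha2\|x-y\|^2\Big\}\Big].\tag{2}$$

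Liu, Li and Xu [14] asked how far the solution set $S_P^*$ of (2) moves when $P$ is replaced by $Q$. Let $\bar M_P=\mathbb E_P[M(\xi)]$, and let $\mu_P$ be the least eigenvalue of its symmetric part. They assume $0<\alpha<2\mu_P$, affine coefficients, and a boundedness condition on the maximizer in (2). Following the method of probability metrics [17], they obtain, for $Q$ near $P$,

$$S_Q^*\subseteq S_P^*+\big(L\zeta_2(P,Q)+\psi_P^{-1}(2L\zeta_2(P,Q))\big)B.\tag{3}$$

Here $\zeta_2$ is the Fortet–Mourier metric, $B$ is the unit ball, and $\psi_P$ is the growth function of (2). The function $\psi_P$ is left undetermined, so (3) gives no explicit modulus or sample size. Even for quadratic $\psi_P$ it gives only the order $\zeta_2^{1/2}$.

Other structural results on ERM concern convex models. Convexity is obtained in [1], and in the distributionally robust setting of [13], from uniform positive definiteness of $M(\xi)$. In [5] it is obtained for a different residual from positive semidefiniteness of $\bar M_P$. The range $\alpha<2\mu_P$ is also a convex one (Remark 1).

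Outside that range, (2) may be nonconvex, and individual instances can be unstable (Example 1). We show that such instances are exceptional. To this end we replace $q(\xi)$ by $q(\xi)+u$, where the *shift* $u\in\mathbb R^n$ is deterministic. This changes the mean of the data and leaves their fluctuations unchanged.

Our results assume Lipschitz coefficient maps and finite second moments. They hold for every $\alpha>0$, and the positive results hold for every $S$.

- Let $\bar M_P$ be positive definite. Every stationary point under $Q$ is close to an exact stationary point under $P$ with a slightly different shift. Both errors are linear in $\zeta_2(P,Q)$, and no instance is excluded (Theorem 3.3).
- Under the same assumption, for almost every $u$ there are finitely many stationary points and one solution, and both sets are Lipschitz stable. For Gaussian $u$ we bound the growth function explicitly and prove a Lipschitz estimate in the mean (Theorems 3.4, 3.6 and 3.7).
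- Positive definiteness is exactly the condition on $\bar M_P$ that guarantees stability for almost every $u$ (Theorem 3.8).
- With no condition on $\bar M_P$, the problem with coefficients $M(\xi)+A$ and $q(\xi)+u$ is solvable and Lipschitz stable for almost every $(A,u)$ (Theorem 3.9).

Under additional moment conditions, these results give explicit rates for sample average approximation (SAA).

The closest genericity results are those of Spingarn and Rockafellar [21] for smooth programs, Drusvyatskiy and Lewis [9] for convex and lower-$C^2$ functions, and Drusvyatskiy, Ioffe and Lewis [8] for semialgebraic problems. They add a linear term to the objective. Random linear or quadratic terms are used quantitatively in [2, 6], the latter in the spirit of smoothed analysis [20].

Those results do not apply to shifts, which enter (2) nonlinearly. For instance, strict complementarity can fail on an open set of shifts (Remark 2). Cox [7] obtains almost sure uniqueness for nonlinear perturbations when the derivative in the parameter distinguishes minimizers. Our main tool, Lemma 3.2, proves a quantitative property of this kind for (2). It also yields a parametrization of all stationary points, analogous to Minty's parametrization of a monotone graph [16].

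We write $\Pi_C$ and $\mathcal N_C$ for the projection onto and the normal cone of a closed convex set $C$. For sets $C,C'$, put $d(C,C')=\sup_{x\in C}d(x,C')$, with the convention that this is $+\infty$ if $C$ is empty. The law $N(0,\sigma^2I)$ on $\mathbb R^n$ is $\gamma_\sigma$. "Almost every" refers to Lebesgue measure. Probabilities and integrals are outer ones where measurability is not asserted.

Section 2 collects basic estimates. Section 3 treats existence and stability, Section 4 treats SAA, and Section 5 concludes.

## 2. Preliminaries

Throughout, $M(\cdot)$ and $q(\cdot)$ are Lipschitz on $\Xi$, and all distributions have finite second moments. After translating $x$, we assume $0\in S$. The translation replaces $q(\xi)$ by $q(\xi)+M(\xi)x_0$ and preserves these assumptions.

**Definition 2.1** ([17])**.** The second order Fortet–Mourier metric is $\zeta_2(P,Q)=\sup_g|\mathbb E_Pg-\mathbb E_Qg|$, where $g$ ranges over the functions satisfying
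$$|g(\xi)-g(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}\|\xi-\xi'\|.$$

For $x,u\in\mathbb R^n$, put
$$F=M(\xi)x+q(\xi)+u,\qquad z=x-F/\alpha,\qquad H=\Pi_S(z),$$
and $f(x,u,\xi)=\max_{y\in S}\{\langle F,x-y\rangle-\frac\alpha2\|x-y\|^2\}$. This function is nonnegative for $x\in S$. The shifted ERM problem is

$$\min_{x\in S}\ f_P(x,u):=\mathbb E_P[f(x,u,\xi)].\tag{4}$$

Its optimal value is $v_P(u)$ and its solution set is $S_P^*(u)$.

The function $h(z)=\max_{y\in S}\{\langle z,y\rangle-\frac12\|y\|^2\}$ is convex, with $\nabla h=\Pi_S$. Expanding the square gives

$$f=\langle F,x\rangle-\frac\alpha2\|x\|^2+\alpha h(z),\tag{5}$$

$$\nabla_xf=F+(M(\xi)^T-\alpha I)(x-H),\qquad \nabla_uf=x-H.\tag{6}$$

Let $\kappa(\xi)=2(1+\alpha+\|M(\xi)\|+\|q(\xi)\|)^2/\alpha$. Since $\Pi_S$ is nonexpansive and fixes $0$, the map $\nabla_xf$ is $\kappa(\xi)$-Lipschitz in $(x,u)$ and has norm at most $\kappa(\xi)(1+\|x\|+\|u\|)$. We may therefore differentiate under the expectation. The maps

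$$G_P(x,u):=\nabla_xf_P(x,u),\qquad R_P(x,u):=\nabla_uf_P(x,u)=x-\mathbb E_P[H]$$

are globally Lipschitz. The set of stationary points of (4) is
$$T_P(u)=\{x\in S:\ 0\in G_P(x,u)+\mathcal N_S(x)\}.$$

Since $R_P(x,\cdot)$ is $\alpha^{-1}$-Lipschitz,

$$f_P(x,u+e)\le f_P(x,u)+\langle R_P(x,u),e\rangle+\frac{\|e\|^2}{2\alpha}.\tag{7}$$

The projection inequality also gives, for nonempty closed convex sets $C\subseteq C'$,

$$\|\Pi_C(z)-\Pi_{C'}(z)\|^2\le d(z,C)^2-d(z,C')^2.\tag{8}$$

We state our estimates in the pseudometric

$$\mathcal D(P,Q):=\sup_{x,u\in\mathbb R^n}\frac{\|G_P(x,u)-G_Q(x,u)\|}{1+\|x\|+\|u\|}.$$

The next proposition transfers each of them to $\zeta_2$.

**Proposition 1.** *There is $L$, depending only on $M(\cdot)$, $q(\cdot)$ and $\alpha$, such that $\mathcal D(P,Q)\le L\zeta_2(P,Q)$.*

*Proof.* Put $k=1+\|x\|+\|u\|$. As functions of $\xi$, both $F$ and $x-H$ are $Ck$-Lipschitz. Moreover, $\|x-H\|\le Ck\max\{1,\|\xi\|\}$ and $\|M(\xi)^T-\alpha I\|\le C\max\{1,\|\xi\|\}$. By (6),
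$$\|\nabla_xf(x,u,\xi)-\nabla_xf(x,u,\xi')\|\le Lk\max\{1,\|\xi\|,\|\xi'\|\}\|\xi-\xi'\|.$$
Apply Definition 2.1 to $\langle e,\nabla_xf\rangle/(Lk)$ for unit vectors $e$. $\square$

**Definition 2.2.** Problem (4) is *Lipschitz stable* at $u$ if there are $C,\tau>0$ such that
$$\emptyset\ne S_Q^*(u)\subseteq S_P^*(u)+C\zeta_2(P,Q)B\quad\text{whenever }\zeta_2(P,Q)\le\tau.$$
It has *quadratic growth* at $u$, with constant $c>0$, if $S_P^*(u)$ is nonempty and bounded and
$$f_P(x,u)-v_P(u)\ge c\,d(x,S_P^*(u))^2\quad\text{for all }x\in S.$$

Quadratic growth gives $\psi_P(t)\ge ct^2$ in (3). The following argument is standard; compare Shapiro [19].

**Lemma 2.3.** *Suppose that (4) has quadratic growth at $u$ with constant $c$, and that $S_P^*(u)\subseteq\rho B$. If $\mathcal D(P,Q)\le c/2$, then $S_Q^*(u)\neq\emptyset$ and*
$$d(S_Q^*(u),S_P^*(u))\le\frac2c(1+\rho+\|u\|)\,\mathcal D(P,Q).$$
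*In particular, (4) is Lipschitz stable at $u$.*

*Proof.* Given $x\in S$, let $x^*$ be a nearest point of $S_P^*(u)$ and put $t=\|x-x^*\|$. Integrating $G_Q-G_P$ along $[x^*,x]$ gives
$$
\begin{aligned}
f_Q(x,u)-f_Q(x^*,u)&\ge ct^2-\mathcal D(P,Q)(1+\rho+\|u\|+t)t\\
&\ge\frac c2t^2-\mathcal D(P,Q)(1+\rho+\|u\|)t.
\end{aligned}
$$
Thus $f_Q(\cdot,u)$ is coercive on $S$. At any of its minimizers the left side is nonpositive, which gives the bound. $\square$

We use the theorems of Rademacher and Alexandrov and the area formula as in [10]. They include the following form of Sard's theorem.

**Lemma 2.4.** *Let $U:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be Lipschitz. For almost every $u$, each $p^*$ with $U(p^*,0)=u$ has a neighborhood and a constant $C$ such that $\|p-p^*\|\le C\|g\|$ whenever $p$ lies in that neighborhood and $U(p,g)=u$.*

*Proof.* The points where $U(\cdot,0)$ is not differentiable form a null set, whose Lipschitz image is null. By the area formula, the points where the derivative is singular also have a null image. For $u$ outside both images and $p$ near $p^*$, there is $c>0$ with
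$$c\|p-p^*\|\le\|U(p,0)-U(p^*,0)\|=\|U(p,0)-U(p,g)\|\le\operatorname{Lip}(U)\|g\|.\qquad\square$$

## 3. Existence of solutions and quantitative stability analysis

Let $K=\bigcap_{t>0}tS$ be the recession cone of $S$. Call a matrix $A$ an *$R_0$ matrix* if $w=0$ is the only $w\in K$ with $-Aw\in\mathcal N_K(w)$. This inclusion implies $\langle Aw,w\rangle=0$, so positive definite matrices are $R_0$ matrices. Conditions of this type were used for ERM in [11].

**Lemma 3.1.** *Let $\bar M_P$ be an $R_0$ matrix. There are $c_0,C_0>0$ such that*
$$\langle G_P(x,0),x\rangle\ge c_0\|x\|^2-C_0\quad(x\in S).\tag{9}$$
*Moreover, there are $r,\tau>0$ such that, for all $u$ and all $Q$ with $\mathcal D(P,Q)\le\tau$,*
$$\emptyset\ne S_Q^*(u)\subseteq T_Q(u)\subseteq r(1+\|u\|)B.$$

*Proof.* Inequality (9) is clear if $S$ is bounded. Otherwise, take $x_k\in S$ with $t_k=1/\|x_k\|\to0$ and $t_kx_k\to w\in K$.

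The sets $tS$ decrease to $K$ as $t\downarrow0$. By (8), $\Pi_{tS}(z)$ converges. Its limit lies in $K$ and is within $d(z,K)$ of $z$, so it equals $\Pi_K(z)$. Since $t\Pi_S(z)=\Pi_{tS}(tz)$, it follows that
$$t_kH(x_k,0,\xi)\to y:=\Pi_K(\hat z),\qquad \hat z:=w-M(\xi)w/\alpha.$$
We have $\langle\hat z,y\rangle=\|y\|^2$ and $\langle\hat z-y,w\rangle\le0$. By (6) and dominated convergence,
$$t_k^2\langle G_P(x_k,0),x_k\rangle\to\alpha\,\mathbb E_P\big[\|w\|^2-2\langle\hat z,w\rangle+\|y\|^2\big]\ge\alpha\,\mathbb E_P\|w-y\|^2.$$
If the last expectation vanished, then $-M(\xi)w\in\mathcal N_K(w)$ almost surely, and hence $-\bar M_Pw\in\mathcal N_K(w)$. This is impossible because $\|w\|=1$. Every such limit is therefore positive, which proves (9).

Take $\tau=c_0/2$. By (9) and the Lipschitz continuity of $G_P$,
$$\langle G_Q(x,u),x\rangle\ge\frac{c_0}2\|x\|^2-C(1+\|u\|)\|x\|-C_0.$$
For a suitable $r$, this is positive when $\|x\|\ge r(1+\|u\|)$. Such a point is not stationary, because $0\in S$. Also, $f_Q(\cdot,u)$ decreases as we move from such a point toward the origin. Hence the minimum over $S\cap r(1+\|u\|)B$ is global. $\square$

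### 3.1. Stability of stationary points

**Assumption 3.1.** The matrix $\bar M_P$ is positive definite.

Under this assumption we put $\mu=\min\{\mu_P,\alpha\}>0$.

**Remark 1.** If $\alpha<2\mu_P$, then (5) shows that $f_P(\cdot,u)$ is strongly convex, and Lemma 2.3 applies at every $u$. The results below concern all $\alpha$, and their content lies in the range $\alpha\ge2\mu_P$.

The next lemma shows that the loss of convexity is controlled by $R_P$.

**Lemma 3.2.** *Let Assumption 3.1 hold.*

(i) *For $i=1,2$, let $x_i\in S$, $u_i\in\mathbb R^n$ and $g_i\in G_P(x_i,u_i)+\mathcal N_S(x_i)$. Put*
$$y_i=x_i-R_P(x_i,u_i),\qquad p_i=u_i-(\alpha-\mu)R_P(x_i,u_i).$$
*With $\Delta x=x_1-x_2$, and likewise for the other variables,*
$$\mu\big(\|\Delta x\|^2+\|\Delta y\|^2\big)\le\langle\Delta g,\Delta x\rangle-\langle\Delta p,\Delta x+\Delta y\rangle.\tag{10}$$

(ii) *Let $x^*\in T_P(u)$ and $x\in S$. With $a=x-x^*$ and $b=R_P(x,u)-R_P(x^*,u)$,*
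$$f_P(x,u)-f_P(x^*,u)\ge\mu\|a\|^2-\alpha\langle a,b\rangle+\frac\alpha2\|b\|^2.\tag{11}$$

*Proof.* (i) Monotonicity of $\mathcal N_S$ and (6) give
$$\langle\Delta g,\Delta x\rangle\ge(2\mu-\alpha)\|\Delta x\|^2+\langle\Delta u,\Delta x\rangle+\mathbb E_P\langle\Delta H,(\alpha I-M(\xi))\Delta x\rangle.$$
Now $(\alpha I-M(\xi))\Delta x=\alpha\Delta z+\Delta u$, $\langle\Delta H,\Delta z\rangle\ge\|\Delta H\|^2$, and $\mathbb E_P\Delta H=\Delta y$. By Jensen's inequality,
$$\langle\Delta g,\Delta x\rangle\ge(2\mu-\alpha)\|\Delta x\|^2+\alpha\|\Delta y\|^2+\langle\Delta u,\Delta x+\Delta y\rangle.$$
Substituting $\Delta u=\Delta p+(\alpha-\mu)(\Delta x-\Delta y)$ gives (10).

(ii) The last term of (5) is jointly convex in $(x,u)$, and the other terms are quadratic. Since $\langle G_P(x^*,u),a\rangle\ge0$, we have for every $e$
$$f_P(x,u+e)\ge f_P(x^*,u)+\langle R_P(x^*,u),e\rangle+\langle\bar M_Pa+e,a\rangle-\frac\alpha2\|a\|^2.$$
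Comparison with (7) yields
$$f_P(x,u)-f_P(x^*,u)\ge\Big(\mu-\frac\alpha2\Big)\|a\|^2+\langle e,a-b\rangle-\frac{\|e\|^2}{2\alpha}.$$
Choose $e=\alpha(a-b)$. $\square$

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $\alpha>0$ be arbitrary.*

(i) *For every $(p,g)\in\mathbb R^{2n}$, the system*
$$u-(\alpha-\mu)R_P(x,u)=p,\qquad g\in G_P(x,u)+\mathcal N_S(x)$$
*has exactly one solution $(x,u)=(X(p,g),U(p,g))$ in $S\times\mathbb R^n$. It satisfies*
$$\|\Delta X\|\le\frac{\|\Delta g\|+\sqrt2\|\Delta p\|}{\mu},\qquad\|\Delta U\|\le\frac{\sqrt2\,\alpha}{\mu}\big(\|\Delta g\|+\sqrt2\|\Delta p\|\big).$$

(ii) *For every $Q$, every $u$ and every $x\in T_Q(u)$, there are $u'$ and $x'\in T_P(u')$ with*
$$\max\Big\{\|x'-x\|,\ \frac{\|u'-u\|}{\sqrt2\,\alpha}\Big\}\le\frac{1+\|x\|+\|u\|}{\mu}\,\mathcal D(P,Q).$$

*Proof.* (i) For fixed $x$ and $p$, the map $u\mapsto p+(\alpha-\mu)R_P(x,u)$ is a contraction with constant $1-\mu/\alpha$. Its fixed point $u_p(x)$ is Lipschitz in $x$. By (10) with $\Delta p=0$, the Lipschitz map $x\mapsto G_P(x,u_p(x))-g$ is strongly monotone on $S$. The associated variational inequality therefore has exactly one solution.

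For two solutions, put $k=(\|\Delta x\|^2+\|\Delta y\|^2)^{1/2}$. Inequality (10) gives $\mu k\le\|\Delta g\|+\sqrt2\|\Delta p\|$. The estimates follow from $\|\Delta x\|\le k$ and $\|\Delta u\|\le\|\Delta p\|+\sqrt2(\alpha-\mu)k$.

(ii) The vector $g=G_P(x,u)-G_Q(x,u)$ belongs to $G_P(x,u)+\mathcal N_S(x)$. Hence $(x,u)=(X(p,g),U(p,g))$ for some $p$. Take $(x',u')=(X(p,0),U(p,0))$. $\square$

Thus the stationary points for all shifts together are parametrized by $p\in\mathbb R^n$. This is what allows Lemma 2.4 to be applied.

**Theorem 3.4.** *Let Assumption 3.1 hold. For almost every $u$, the set $T_P(u)$ is finite, and there are $C,\tau'>0$ such that*
$$d(T_Q(u),T_P(u))\le C\,\mathcal D(P,Q)\quad\text{whenever }\mathcal D(P,Q)\le\tau'.$$

*Proof.* Take $u$ as in Lemma 2.4, applied to the map $U$ of Theorem 3.3. Put $p(x)=u-(\alpha-\mu)R_P(x,u)$, and let $x^*\in T_P(u)$. If $x\in S$ is near $x^*$ and $g\in G_P(x,u)+\mathcal N_S(x)$, then $U(p(x),g)=u$ and $p(x)$ is near $p(x^*)$. Therefore
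$$\|x-x^*\|=\|X(p(x),g)-X(p(x^*),0)\|\le C_1\|g\|.\tag{12}$$
Taking $g=0$ shows that $x^*$ is isolated. By Lemma 3.1, $T_P(u)$ is compact, so it is finite.

For $\mathcal D(P,Q)\le\tau$, the nonempty sets $T_Q(u)$ lie in a fixed ball. Each $x\in T_Q(u)$ admits $g\in G_P(x,u)+\mathcal N_S(x)$ with $\|g\|\le C_2\mathcal D(P,Q)$. The graph of $\mathcal N_S$ is closed. By compactness, when $\mathcal D(P,Q)$ is small, every such $x$ lies in one of the neighborhoods on which (12) holds. $\square$

**Remark 2.** Shifts behave differently from linear perturbations of the objective. Take $S=\mathbb R_+$ and $\alpha=1$, and let $(M,q)$ equal $(4,1)$, $(-3,-1)$ or $(2,-2)$ with equal probabilities. Then $\bar M_P=1$, and for all $|u|<1$,
$$3G_P(0,u)=(1+u)+3(1-u)-2(2-u)=0.$$
On this whole interval the solution is $x=0$, and strict complementarity fails.

### 3.2. Stability of optimal solutions

Let Assumption 3.1 hold and put $W=\alpha v_P\ge0$. By (7), for every $x\in S$,

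$$W(u+e)\le\alpha f_P(x,u)+\alpha\langle R_P(x,u),e\rangle+\tfrac12\|e\|^2.\tag{13}$$

Take $x\in S_P^*(u)$ and write $\pi=\alpha R_P(x,u)$. Then (13) has three consequences.

- The function $\frac12\|\cdot\|^2-W$ has the subgradient $u-\pi$ at $u$. Hence it is convex, and $\pi=\nabla W(u)$ wherever $W$ is differentiable.
- The choice $e=-\pi$ gives $\|\pi\|^2\le2W(u)$.
- Consequently $2W(u+e)\le(\sqrt{2W(u)}+\|e\|)^2$, so $\sqrt{2W}$ is $1$-Lipschitz.

For $\sigma>0$, define
$$\Lambda:=2n+\frac{\sqrt{2n\alpha v_P(0)}}{\sigma},\qquad s:=\Big(\int2W\,d\gamma_\sigma\Big)^{1/2}.$$
The Lipschitz property gives $s\le\sqrt{2W(0)}+\sigma\sqrt n$, and therefore
$$n+\sqrt n\,s/\sigma\le\Lambda.\tag{14}$$

The next proof adapts the sliding paraboloid method of elliptic regularity theory [3, 18] to Gaussian measure.

**Lemma 3.5.** *Let Assumption 3.1 hold and let $t\ge\Lambda$. Let $\mathcal A_t$ be the set of $u$ at which $W$ is differentiable and*
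$$W(u+e)\ge W(u)+\langle\nabla W(u),e\rangle-\frac t2\|e\|^2\quad\text{for all }e.\tag{15}$$
*Then $\gamma_\sigma(\mathcal A_t)\ge1-3\Lambda/(2t)$.*

*Proof.* If (15) holds with some vector in place of $\nabla W(u)$, then (13) forces $W$ to be differentiable at $u$ with that gradient. Together with $\|\nabla W\|^2\le2W$, this shows that $\mathcal A_t$ is closed.

Put $\varphi=\frac12\|\cdot\|^2+W/t$ and $J=\nabla\varphi$ on $\mathcal A_t$. The set $J^{-1}(y)$ consists exactly of the minimizers of $W+\frac t2\|\cdot-y\|^2$, so it is nonempty and compact. Choose a Borel selection $u(y)\in J^{-1}(y)$. Since $W(u(y))\le W(y)$,
$$\|u(y)-y\|=\|\nabla W(u(y))\|/t\le\sqrt{2W(y)}/t.\tag{16}$$

Let $k=1+1/t$. For $u,u'\in\mathcal A_t$, inequalities (15) and (13) give
$$\varphi(u)+\langle J(u),u'+e-u\rangle\le\varphi(u'+e)\le\varphi(u')+\langle J(u'),e\rangle+\frac k2\|e\|^2.$$
Take $e=(J(u)-J(u'))/k$, and add the corresponding inequality with $u$ and $u'$ exchanged. We obtain
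$$\|J(u)-J(u')\|^2\le k\langle J(u)-J(u'),u-u'\rangle.$$
Thus $J$ is $k$-Lipschitz on $\mathcal A_t$.

Apply the area formula to the Gaussian density, and then use Jensen's inequality and (16):
$$k^n\gamma_\sigma(\mathcal A_t)\ge\int\exp\Big(-\frac{\|u(y)\|^2-\|y\|^2}{2\sigma^2}\Big)\gamma_\sigma(dy)\ge\exp\Big(-\frac{\sqrt n\,s}{\sigma t}-\frac{s^2}{2\sigma^2t^2}\Big).$$
Since $k^n\le e^{n/t}$, (14) gives
$$\gamma_\sigma(\mathcal A_t)\ge1-\frac\Lambda t-\frac{\Lambda^2}{2t^2}\ge1-\frac{3\Lambda}{2t}.\qquad\square$$

We can now bound the growth function.

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\alpha,\sigma>0$ and $\delta\in(0,1)$. For all $u$ in a set of $\gamma_\sigma$-measure at least $1-\delta$, problem (4) has a unique solution $x^*(u)$, and*
$$f_P(x,u)-v_P(u)\ge\frac{\mu^2\delta}{4\alpha\Lambda}\|x-x^*(u)\|^2\quad\text{for all }x\in S.\tag{17}$$
*For these $u$ and every $Q$ with $\mathcal D(P,Q)\le\mu^2\delta/(8\alpha\Lambda)$, the set $S_Q^*(u)$ is nonempty and*
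$$\sup_{x\in S_Q^*(u)}\|x-x^*(u)\|\le\frac{8\alpha\Lambda}{\mu^2\delta}\big(1+\|x^*(u)\|+\|u\|\big)\mathcal D(P,Q).\tag{18}$$
*In particular, for almost every $u$, problem (4) has a unique solution, has quadratic growth and is Lipschitz stable.*

*Proof.* Let $t=3\Lambda/(2\delta)$. Then $\gamma_\sigma(\mathcal A_t)\ge1-\delta$, and $1+t\le2\Lambda/\delta$ because $\Lambda\ge2$.

Fix $u\in\mathcal A_t$, $x^*\in S_P^*(u)$ and $x\in S$. Define $a,b$ as in (11), and put $\mathcal E=f_P(x,u)-v_P(u)$. Since $\nabla W(u)=\alpha R_P(x^*,u)$, inequalities (13) and (15) imply
$$\alpha\mathcal E\ge-\alpha\langle b,e\rangle-\frac{1+t}2\|e\|^2\quad\text{for all }e.$$
Maximizing over $e$ gives $\alpha\|b\|^2\le2(1+t)\mathcal E$.

Insert $\alpha\langle a,b\rangle\le\frac\mu2\|a\|^2+\frac{\alpha^2}{2\mu}\|b\|^2$ into (11). This yields
$$\frac\mu2\|a\|^2\le\mathcal E+\frac\alpha2\Big(\frac\alpha\mu-1\Big)\|b\|^2\le\frac\alpha\mu(1+t)\mathcal E,$$
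which proves (17) and uniqueness. Lemma 2.3 gives (18). Letting $\delta\downarrow0$ gives the last assertion. $\square$

**Remark 3.** A shift can also be introduced deliberately, at a small cost in the original objective. The argument following (13) shows that $\sqrt{2\alpha f_P(x,\cdot)}$ is $1$-Lipschitz for $x\in S$. Hence
$$\sqrt{2\alpha f_P(x^*(u),0)}\le\sqrt{2\alpha v_P(0)}+2\|u\|.$$
If $v_P(0)>0$ and $\sigma=\varepsilon\sqrt{2\alpha v_P(0)/n}$, the mean of $f_P(x^*(u),0)$ is at most $(1+2\varepsilon)^2v_P(0)$. For this choice, $\Lambda=n(2+1/\varepsilon)$ does not depend on $P$ or $S$.

Integrating (18) over $\delta$ would lose a logarithmic factor. A separate argument avoids this loss.

**Theorem 3.7.** *Let Assumption 3.1 hold, and let $r,\tau$ be as in Lemma 3.1. For all $\sigma,\rho>0$ and $0<\varepsilon\le\tau$,*
$$\int_{\rho B}\ \sup_{Q:\,\mathcal D(P,Q)\le\varepsilon}d(S_Q^*(u),S_P^*(u))\,\gamma_\sigma(du)\le\frac{11\alpha\Lambda}{\mu^2}(1+r)(1+\rho)\,\varepsilon.$$

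*Proof.* Put $\eta=(1+r)(1+\rho)\varepsilon$ and $\lambda=2\alpha\eta/\mu$. The function $W$ is differentiable almost everywhere. At each such point $u$, the function
$$\beta_u(e)=\tfrac12\|e\|^2+W(u)+\langle\nabla W(u),e\rangle-W(u+e)$$
is convex and nonnegative, and vanishes at $0$. Let $\omega(u)=\max_{\|e\|=\lambda}\beta_u(e)$.

Suppose that $\|u\|\le\rho$ and $\mathcal D(P,Q)\le\varepsilon$. Take $x^*\in S_P^*(u)$ and $x\in S_Q^*(u)$, and define $a,b,\mathcal E$ as before. By Lemma 3.1, $\|G_P-G_Q\|\le\eta$ on $[x^*,x]$, so $\mathcal E\le\eta\|a\|$.

Inequality (13) reads $-\alpha\langle b,e\rangle\le\alpha\mathcal E+\beta_u(e)$. Therefore
$$\alpha\|b\|\le\frac{\alpha\mathcal E+\omega(u)}\lambda\le\frac\mu2\|a\|+\frac{\omega(u)}\lambda.$$
Inequality (11) gives $\mu\|a\|\le\eta+\alpha\|b\|$. Combining the two,
$$\|a\|\le\frac2\mu\Big(\eta+\frac{\omega(u)}\lambda\Big).\tag{19}$$

It remains to integrate $\omega$. Let $Z$ be standard Gaussian in $\mathbb R^n$. For $\|e\|=\lambda$, put $Z_1=\langle Z,e\rangle/\lambda$. Conditional Jensen's inequality and convexity give
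$$\mathbb E\beta_u(\lambda Z)\ge\mathbb E\beta_u(Z_1e)\ge\mathbb E[Z_1\mathbf 1_{Z_1\ge1}]\,\beta_u(e)\ge\tfrac15\beta_u(e).$$
With $\sigma'=(\sigma^2+\lambda^2)^{1/2}$, it follows that
$$\frac15\int\omega\,d\gamma_\sigma\le\frac{n\lambda^2}2+\mathbb E[W(\sigma Z)-W(\sigma'Z)].$$
Since $\sqrt{2W}$ is $1$-Lipschitz, $W(u)-W(u')\le\sqrt{2W(u)}\,\|u-u'\|$. Also $\sigma'-\sigma\le\lambda^2/(2\sigma)$. By Cauchy–Schwarz and (14), the right side above is at most $\Lambda\lambda^2/2$.

The integral of the right side of (19) is thus at most $\frac{2\eta}\mu(1+5\alpha\Lambda/\mu)$. This is at most $11\alpha\Lambda\eta/\mu^2$, because $\alpha\Lambda/\mu\ge2$. $\square$

**Example 1.** Let $S=[-1,1]^n$, $M=I$, $\alpha=2$ and $q(\xi)=\xi\in\mathbb R^n$. Then $\mu=1$, and (5) separates over the coordinates.

(a) *Exceptional shifts exist.* Let $n=1$, and let $\xi$ be symmetric with $|\xi|$ uniform on $[2,3]$. The convex function $f_P(\cdot,u)$ equals $ux+|x-u|^3/24$ plus a constant for $|x-u|\le1$. Translating $P$ by a small $\varepsilon>0$ moves the solution at $u=0$ from $0$ to $\varepsilon-\sqrt{8\varepsilon}$. So (4) is not Lipschitz stable at $u=0$.

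(b) *The order of (17) is optimal in $n$, $\sigma$ and $\delta$.* Let each coordinate of $\xi$ equal $\pm4$ with equal probabilities. If $|u_i|\le1$, the $i$th summand of $f_P$ is $u_ix_i+3$. Thus $v_P(0)=3n$. For $\sigma\le1$, the constant in (17) is at least $\sigma\delta/(44n)$.

On the other hand, if $0<|u_i|\le1$, reversing the $i$th coordinate of a solution shows that no growth constant exceeds $|u_i|/2$. For $\delta\le1/4$, the event $\min_i|u_i|\le4\sigma\delta/n$ has probability at least $1-e^{-1.9\delta}>\delta$. On this event, almost surely, no growth constant exceeds $2\sigma\delta/n$.

### 3.3. Mean matrices that are not positive definite

We first show that Assumption 3.1 cannot be replaced by any weaker condition on the mean matrix.

**Theorem 3.8.** *Fix $\alpha>0$ and $A\in\mathbb R^{n\times n}$. The following are equivalent.*

(i) *$A$ is positive definite.*

(ii) *For all $S$, $\Xi$, $M(\cdot)$, $q(\cdot)$ and $P$ satisfying the standing assumptions and $\bar M_P=A$, problem (4) is Lipschitz stable at almost every $u$.*

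*If (i) fails, then for any prescribed Hölder exponent there is an example, with affine coefficients and compactly supported $P$, in which the corresponding Hölder estimate fails on a nonempty open set of shifts.*

*Proof.* Theorem 3.6 shows that (i) implies (ii). Suppose that (i) fails. By scaling, assume $\alpha=1$. Choose a unit vector $e$ with $\bar m=\langle Ae,e\rangle\le0$, and set
$$S=\mathbb R_+e,\qquad\xi=(m,k)\in\mathbb R^2,\qquad M(\xi)=A+(m-\bar m)ee^T,\qquad q(\xi)=ke.$$
With $x=te$ and $w=\langle u,e\rangle$, formula (5) becomes
$$f=\big(m-\tfrac12\big)t^2+(k+w)t+\tfrac12\big((1-m)t-k-w\big)_+^2.$$
We construct laws $Q_\varepsilon$ with $\mathbb Em=\bar m$ and $\zeta_2(Q_0,Q_\varepsilon)=O(\varepsilon)$, and take $P=Q_0$.

*Case $\bar m<0$.* Put $\theta=1/(1-2\bar m)\in(0,1)$. Fix an integer $j\ge1$, and let $Y\in[1,2]$ satisfy $\Pr\{Y\le1+y\}=y^j$ for $0\le y\le1$. Under $Q_\varepsilon$, let $(m,k)$ equal
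$$(2\bar m,-1),\qquad(2\bar m,Y),\qquad(1,-2-\mathbb EY-\varepsilon)$$
with probabilities $\theta$, $(1-\theta)/2$ and $(1-\theta)/2$, respectively. Then $\mathbb Em=\bar m$ and $\mathbb Ek=-1-(1-\theta)\varepsilon/2$.

Let $|w|<1$ and $t\ge0$. In the squared term, the first scenario contributes $t^2/(2\theta)+(1-w)t$ plus a constant, and the third contributes a constant. Since $\bar m-\frac12=-1/(2\theta)$,
$$f_{Q_\varepsilon}(te,u)=\text{const}+\frac{1-\theta}2\Big[\frac12\mathbb E(t/\theta-Y-w)_+^2-\varepsilon t\Big].$$
For $\varepsilon=0$, the solutions are $t\in[0,\theta(1+w)]$. For small $\varepsilon>0$, the only solution is
$$t=\theta(1+w)+\theta\big((j+1)\theta\varepsilon\big)^{1/(j+1)}.$$
No Hölder estimate with exponent greater than $1/(j+1)$ can hold.

*Case $\bar m=0$.* Under $Q_\varepsilon$, let $(m,k)=\pm(-\varepsilon,1)$ with equal probabilities, and let $|w|<1/6$. The two values of $\langle F,e\rangle$ are $F_\pm=w\pm(1-\varepsilon t)$. In each scenario $0\le f\le F_\pm^2/2$, with equality on the right when $F_\pm\le0$.

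For $\varepsilon=0$, the negative scenario contributes a constant, and the positive one vanishes only at $t=0$. Thus $S_P^*(u)=\{0\}$.

For $\varepsilon>0$, the objective is coercive because $F_+\to-\infty$. Its value at $t=1/\varepsilon$ is at most $w^2/2<1/72$. For $t\le1/(2\varepsilon)$ we have $F_-<-1/3$, so its value exceeds $1/36$. Every solution therefore has $t>1/(2\varepsilon)$. $\square$

These examples require a particular relation between the mean matrix and the fluctuations. Shifting the matrix removes that relation.

**Theorem 3.9.** *Let $S$, $\alpha$ and $P$ be arbitrary, subject only to the standing assumptions. For almost every $(A,u)\in\mathbb R^{n\times n}\times\mathbb R^n$, the ERM problem with coefficients $M(\xi)+A$ and $q(\xi)+u$ has a nonempty finite solution set, has quadratic growth and is Lipschitz stable.*

*Proof.* Write $\theta=(A,u)$, with the Euclidean norm on its entries. The objective is $\phi(x,\theta)=f_P(x,u+Ax)$. Let $V(\theta)$ be its infimum over $S$. The normalization $0\in S$ acts on $\theta$ by a shear, so it preserves null sets.

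*Step 1: almost every matrix is an $R_0$ matrix.* If $A'$ is not, choose $0\ne w\in K$ with $-A'w\in\mathcal N_K(w)$. Scale $w$ so that $z=w-A'w$ has norm one. Then $w=\Pi_K(z)$ and
$$A'\Pi_K(z)=\Pi_K(z)-z.$$
Where $w_j\ne0$, this determines the $j$th column of $A'$ as a locally Lipschitz function of $z$ and the other columns. These variables range over a manifold of dimension $(n-1)+n(n-1)=n^2-1$. Hence such matrices $A'$ form a null set.

*Step 2: growth of the derivative in $\theta$.* Let $\bar M_P+A_0$ be an $R_0$ matrix, and fix $u_0$. For $A$ near $A_0$, replacing $A_0$ by $A$ changes $\nabla_x\phi$ by at most $C\|A-A_0\|(1+\|x\|+\|u\|)$. By the proof of Lemma 3.1, minimizers exist and lie in a common ball $\rho B$ for all $\theta$ near $(A_0,u_0)$.

On this neighborhood, $V$ is a minimum of functions of $\theta$ with uniformly Lipschitz gradients. It is therefore a quadratic function minus a convex function. By Alexandrov's theorem, for almost every $\theta$ in the neighborhood there is $C$ with
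$$V(\theta+\theta')\ge V(\theta)+\langle\nabla V(\theta),\theta'\rangle-C\|\theta'\|^2\quad\text{for small }\theta'.$$
Countably many such neighborhoods cover almost all $\theta$.

Fix such a $\theta$, and put
$$R(x)=R_P(x,u+Ax),\qquad\Gamma(x)=\nabla_\theta\phi(x,\theta)=\big(R(x)x^T,R(x)\big).$$
For $x\in S\cap(\rho+1)B$, (7) gives
$$V(\theta+\theta')\le\phi(x,\theta)+\langle\Gamma(x),\theta'\rangle+C'\|\theta'\|^2.$$
Take $\theta'=-\lambda(\Gamma(x)-\nabla V(\theta))$ with a small $\lambda>0$ independent of $x$. For some $c>0$ we obtain
$$\phi(x,\theta)-V(\theta)\ge c\|\Gamma(x)-\nabla V(\theta)\|^2.\tag{20}$$
In particular, $\Gamma(x^*)=\nabla V(\theta)$ at every minimizer $x^*$.

*Step 3: minimizers with $R(x^*)\ne0$.* The identity
$$R(x^*)(x-x^*)^T=\big[R(x)x^T-R(x^*)x^{*T}\big]-\big[R(x)-R(x^*)\big]x^T$$
gives $\|x-x^*\|\le C\|\Gamma(x)-\Gamma(x^*)\|$ near $x^*$. With (20), this proves quadratic growth near $x^*$.

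*Step 4: minimizers with $R(x^*)=0$.* Fix $A$ and absorb it into $M(\cdot)$. For two arbitrary pairs $(x_i,u_i)$, put $R_i=R_P(x_i,u_i)$ and $y_i=x_i-R_i$. Let $k=\mathbb E_P\|\alpha I-M(\xi)\|^2/(4\alpha)$. The inequality $\langle\Delta H,\Delta z\rangle\ge\|\Delta H\|^2$ gives
$$
\begin{aligned}
\langle\Delta y,\Delta u\rangle&\le\mathbb E_P\big[\langle\Delta H,(\alpha I-M(\xi))\Delta x\rangle-\alpha\|\Delta H\|^2\big]\\
&\le k\|\Delta x\|^2\le2k\big(\|\Delta y\|^2+\|\Delta R\|^2\big).
\end{aligned}
$$
With $p=(2k+1)y-u$, this becomes $\|\Delta y\|^2\le\langle\Delta p,\Delta y\rangle+2k\|\Delta R\|^2$. Hence
$$\|\Delta y\|\le\|\Delta p\|+\sqrt{2k}\,\|\Delta R\|.$$

So $x=y+R$ and $u=(2k+1)y-p$ are Lipschitz functions of $(p,R)$ on the set of attained pairs. Extend them to Lipschitz maps on $\mathbb R^{2n}$, and apply Lemma 2.4 with $g=R$. For almost every $u$, each zero $x^*$ of $R(\cdot)$ then satisfies $\|x-x^*\|\le C\|R(x)\|$ for nearby $x$. Again (20) gives quadratic growth near $x^*$.

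*Step 5: conclusion.* We have shown that for almost every $A$ and then almost every $u$, growth is quadratic near each minimizer. The compact solution set is therefore finite. Apply (9) to the shifted coefficients and integrate along rays from $0$. This shows that $\phi(\cdot,\theta)$ grows at least quadratically at infinity on $S$. Compactness now gives quadratic growth on all of $S$.

To apply Fubini's theorem we check measurability. For an integer $j\geq1$, consider those $\theta$ for which there are $x_1,\dots,x_j\in S\cap jB$ with
$$\phi(x,\theta)-\max_i\phi(x_i,\theta)\ge j^{-1}\min_i\|x-x_i\|^2\quad\text{for all }x\in S.$$
These $\theta$ form a closed set. The union over $j$ is exactly the set where the solution set is nonempty and finite and growth is quadratic. Its complement is therefore null. Lemma 2.3 gives Lipschitz stability. $\square$

## 4. Rates of convergence

Let $\xi^1,\dots,\xi^N$ be independent with law $P$, and let $P_N$ be their empirical distribution. The SAA problem is (4) with $P_N$ in place of $P$. We write $S_N^*(u)$ and $T_N(u)$ for its solution set and stationary set, and put $\mathcal D_N=\mathcal D(P,P_N)$.

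The rate of $\zeta_2(P,P_N)$ deteriorates with the dimension of $\xi$, so we estimate $\mathcal D_N$ directly. Below, $\|\cdot\|_m$ is the $L^m$ norm.

**Proposition 2.** *Let $m>1$, $\mathbb E_P\|\xi\|^{2m}<\infty$ and $\nu=\min\{1/2,1-1/m\}$. For an absolute constant $C_*$,*
$$\|\mathcal D_N\|_m\le C_*(\sqrt n+\sqrt m)\,\|\kappa\|_m\,N^{-\nu}.$$

*Proof.* For $w=(x',u',t)$ in the unit ball of $\mathbb R^{2n+1}$ and $\lambda\in(0,1]$, put
$$F'=M(\xi)x'+tq(\xi)+u',\qquad z_w(\xi)=x'-F'/\alpha,$$
$$g_{w,\lambda}(\xi)=F'+(M(\xi)^T-\alpha I)\big(x'-\Pi_{\lambda S}(z_w(\xi))\big).$$
If $t=(1+\|x\|+\|u\|)^{-1}$ and $w=(tx,tu,t)$, then $g_{w,t}=t\nabla_xf(x,u,\cdot)$. Moreover, $g_{w,\lambda}(\xi)$ is $\kappa(\xi)$-Lipschitz in $w$ and has norm at most $\kappa(\xi)$.

Fix the sample and put $\Theta^2=\sum_i\kappa(\xi^i)^2$. By (8),
$$\sum_i\|g_{w,\lambda}(\xi^i)-g_{w,\lambda'}(\xi^i)\|^2\le|\chi_w(\lambda)-\chi_w(\lambda')|,$$
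where
$$\chi_w(\lambda)=\sum_i\|M(\xi^i)^T-\alpha I\|^2\,d(z_w(\xi^i),\lambda S)^2\in[0,\Theta^2].$$

Let $\mathcal T\subseteq\mathbb R^N$ consist of the vectors $(\langle e,g_{w,\lambda}(\xi^i)\rangle)_{i\le N}$ with $\|e\|\le1$. For $0<\varepsilon\le1$, take $\varepsilon/3$-nets for $w$ and $e$. For each net point $w$, split the range of $\chi_w$ into at most $10/\varepsilon^2$ intervals of length $\varepsilon^2\Theta^2/9$. This covers $\mathcal T$ by at most $(9/\varepsilon)^{3n+3}$ balls of radius $\varepsilon\Theta$.

The set $\mathcal T$ lies in the ball of radius $\Theta$. Dudley's entropy bound in its tail form [22, Section 8.1] therefore gives, for independent random signs $\epsilon_i$ and the fixed sample,
$$\Big\|\sup_{a\in\mathcal T}\Big|\sum_i\epsilon_ia_i\Big|\Big\|_m\le C(\sqrt n+\sqrt m)\,\Theta.$$
Symmetrization yields $\|\mathcal D_N\|_m\le2C(\sqrt n+\sqrt m)\|\Theta\|_m/N$.

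If $m\ge2$, Minkowski's inequality gives $\|\Theta\|_m\le\sqrt N\|\kappa\|_m$. If $m\le2$, then $\Theta^m\le\sum_i\kappa(\xi^i)^m$, so $\|\Theta\|_m\le N^{1/m}\|\kappa\|_m$. $\square$

The next two theorems apply at every shift with quadratic growth. By Theorem 3.6, this covers almost every $u$ under Assumption 3.1. By Theorem 3.9, it covers almost every $(A,u)$ in general, with $M(\cdot)+A$ in place of $M(\cdot)$. At such a shift, Lemma 2.3 gives $c_1>0$ such that
$$\{d(S_N^*(u),S_P^*(u))\ge\varepsilon\}\subseteq\{\mathcal D_N\ge c_1\varepsilon\}\qquad(0<\varepsilon\le1).\tag{21}$$
Under Assumption 3.1, Theorem 3.4 gives the same inclusion for the stationary sets at almost every $u$.

### 4.1. Exponential rate of convergence

**Theorem 4.1.** *Suppose that $\mathbb E_Pe^{\lambda\|\xi\|^2}<\infty$ for some $\lambda>0$, and that (4) has quadratic growth at $u$. There are $C,\beta>0$ such that, for all $N\ge1$ and $0<\varepsilon\le1$,*
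$$\Pr\{d(S_N^*(u),S_P^*(u))\ge\varepsilon\}\le Ce^{-\beta N\varepsilon^2}.$$
*Under Assumption 3.1, a bound of the same form holds for $d(T_N(u),T_P(u))$ at almost every $u$.*

*Proof.* We use Yurinskii's martingale argument [23]. Replacing $\xi^i$ by $\xi'$ changes $N\mathcal D_N$ by at most $\kappa(\xi^i)+\kappa(\xi')$. Hence the Doob martingale differences of $N\mathcal D_N$ are bounded in absolute value by $Y_i=\kappa(\xi^i)+\mathbb E_P\kappa$.

The variables $Y_i$ have an exponential moment. For small $t\ge0$, the conditional moment generating function of each difference is thus at most
$$1+\tfrac12t^2\,\mathbb E[Y_1^2e^{tY_1}]\le e^{C't^2}.$$
Chernoff's inequality gives $\Pr\{\mathcal D_N\ge\mathbb E\mathcal D_N+\varepsilon\}\le e^{-\beta'N\varepsilon^2}$ for $0<\varepsilon\le1$.

If $c_1\varepsilon\ge2\mathbb E\mathcal D_N$, the claim follows from (21), where we may assume $c_1\le1$. Otherwise $N\varepsilon^2$ is bounded, by Proposition 2 with $m=2$, and it suffices to enlarge $C$. $\square$

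### 4.2. Polynomial rate of convergence

**Theorem 4.2.** *Let $m>1$, $\mathbb E_P\|\xi\|^{2m}<\infty$ and $\nu=\min\{1/2,1-1/m\}$.*

(i) *If (4) has quadratic growth at $u$, there is $C$ such that, for all $N\geq1$ and $0<\varepsilon\le1$,*
$$\Pr\{d(S_N^*(u),S_P^*(u))\ge\varepsilon\}\le C(N^\nu\varepsilon)^{-m}.$$
*Under Assumption 3.1, a bound of the same form holds for the stationary sets at almost every $u$.*

(ii) *Let Assumption 3.1 hold, and draw $u\sim\gamma_\sigma$ independently of the sample. Let $0<\varepsilon\le1$, $0<\delta<1/2$ and*
$$N^\nu\ge\frac{8C_*(\sqrt n+\sqrt m)\,\|\kappa\|_m\,\alpha\Lambda}{\mu^2\,\delta^{1+1/m}\,\varepsilon}.$$
*With probability at least $1-2\delta$, the set $S_N^*(u)$ is nonempty, and all its points are within $\varepsilon(1+\|x^*(u)\|+\|u\|)$ of $x^*(u)$.*

(iii) *Under Assumption 3.1, for all $\rho,\sigma>0$,*
$$\mathbb E\int_{\rho B}\min\{1,d(S_N^*(u),S_P^*(u))\}\,\gamma_\sigma(du)=O(N^{-\nu}).$$

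*Proof.* Part (i) follows from (21), Proposition 2 and Markov's inequality.

For (ii), Markov's inequality gives $\mathcal D_N\le\varepsilon\mu^2\delta/(8\alpha\Lambda)$ with probability at least $1-\delta$. Combine this with (18).

For (iii), apply Theorem 3.7 on the event $\mathcal D_N\le\tau$. Off that event, the integral is at most $1\le\mathcal D_N/\tau$. In both cases it is bounded by a constant times $\mathcal D_N$, and Proposition 2 applies. $\square$

The rate $N^{-1/2}$ cannot be improved in general. For $S=\mathbb R^n$, $M=I$ and $q(\xi)=\xi$, the SAA error is the error of the sample mean.

## 5. Conclusions

For Lipschitz coefficients with finite second moments, the growth function of the ERM formulation is at least quadratic for almost every mean, whatever the closed convex feasible set and the regularization parameter. Positive definiteness of the mean matrix is the exact condition under which shifting the mean vector alone always suffices. In that case the growth constant under a Gaussian shift is explicit, and with slightly more than two moments so is a sufficient sample size.

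The exceptional shifts depend on $P$ and may include $u=0$. For a positive definite mean matrix, the backward estimate of Theorem 3.3 remains valid at those shifts. Our results concern conditioning and sampling error, and make no claim about the cost of computing a global solution of the nonconvex problem.

## References

[1] R. P. Agdeppa, N. Yamashita and M. Fukushima, Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem, *Pac. J. Optim.*, 6 (2010), 3–19.

[2] F. Areces, J. C. Duchi and M. Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798.

[3] X. Cabré, Nondivergent elliptic equations on manifolds with nonnegative curvature, *Comm. Pure Appl. Math.*, 50 (1997), 623–665.

[4] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.*, 30 (2005), 1022–1038.

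[5] X. Chen, R. J.-B. Wets and Y. Zhang, Stochastic variational inequalities: Residual minimization smoothing sample average approximations, *SIAM J. Optim.*, 22 (2012), 649–673.

[6] D. Cortild and C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.

[7] G. Cox, Almost sure uniqueness of a global minimum without convexity, *Ann. Statist.*, 48 (2020), 584–606.

[8] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.*, 26 (2016), 513–534.

[9] D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.*, 139 (2011), 2519–2527.

[10] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[11] H. Fang, X. Chen and M. Fukushima, Stochastic $R_0$ matrix linear complementarity problems, *SIAM J. Optim.*, 18 (2007), 482–506.

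[12] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.*, 53 (1992), 99–110.

[13] A. Hori, Y. Yamakawa and N. Yamashita, Distributionally robust expected residual minimization for stochastic variational inequality problems, arXiv:2111.07500.

[14] J. Liu, S. Li and Y. Xu, Quantitative stability of the ERM formulation for a class of stochastic linear variational inequalities, *J. Ind. Manag. Optim.*, 18 (2022).

[15] M. J. Luo and G. H. Lin, Expected residual minimization method for stochastic variational inequality problems, *J. Optim. Theory Appl.*, 140 (2009), 103–116.

[16] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, 29 (1962), 341–346.

[17] S. T. Rachev and W. Römisch, Quantitative stability in stochastic programming: The method of probability metrics, *Math. Oper. Res.*, 27 (2002), 792–818.

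[18] O. Savin, Small perturbation solutions for elliptic equations, *Comm. Partial Differential Equations*, 32 (2007), 557–578.

[19] A. Shapiro, Quantitative stability in stochastic programming, *Math. Program.*, 67 (1994), 99–108.

[20] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM*, 51 (2004), 385–463.

[21] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.*, 4 (1979), 425–430.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[23] V. V. Yurinskii, Exponential bounds for large deviations, *Theory Probab. Appl.*, 19 (1974), 154–155.
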